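# Online detection of distributional changes under long memory at the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under long memory with parameter $d$, existing tests for a change in distribution generically need a change of size $m^{d-1/2}$, where $m$ is the sample size, and their null limits depend on $d$. We show that this loss is confined to finitely many directions and can be avoided in all others without knowing the dependence. The observations lie in a separable metric space and may depend nonlinearly on finitely many latent long-memory processes. From the Gram matrix we construct a filter that removes the persistent part of their kernel embedding. Except for a null set of memory parameters, the filtered maximum mean discrepancy monitor has a Brownian limit under short and long memory alike. Its false-alarm probability is asymptotically exact over finite and open-ended horizons whenever this limit is nondegenerate. No estimated memory parameter, eigengap or spectral truncation is needed. Outside a finite-dimensional subspace, the monitor detects changes at the rate $m^{-1/2}$ and attains the delay bound known for the weakly dependent kernel monitor. Inside that subspace it adapts to the direction of the change, with exponents that are optimal in Gaussian-driven models.

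## 1 Introduction

Persistent fluctuations and structural breaks are hard to tell apart (Berkes et al., 2006). The difficulty is acute in distributional monitoring, because long memory in any feature of the data can affect an omnibus statistic. A series of returns, for instance, may be uncorrelated while its volatility is highly persistent.

Boniece, Horváth and Trapani (2026), henceforth BHT, developed kernel monitors for time series in metric spaces. They obtain the null limit over open-ended horizons, a calibration based on the spectrum of the Gram matrix, and short detection delays. They assume summable approximation coefficients. The recent monitors of Kutta and Dörnemann (2025), Bastian and Kutta (2025) and Zhang, Kutta and Shao (2026) are also designed for weak dependence.

The long-memory literature gives a much less favorable picture. The empirical process is dominated by one slowly converging term (Dehling and Taqqu, 1989; Ho and Hsing, 1996). CUSUM, rank, Kolmogorov–Smirnov and Cramér–von Mises tests inherit its rate (Giraitis et al., 1996; Dehling et al., 2017; Tewes, 2018; Betken and Wendler, 2022). In the generic case of Hermite rank one they resolve changes of order $m^{d-1/2}$, which is $m^{-0.15}$ when $d=0.35$.

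We show that, for most changes, this loss is a property of the tests and not of the problem. The long memory of the kernel embedding lies in an unknown finite-dimensional subspace $V$. With one latent process and $d=0.35$, its dimension is at most three. We construct a single monitor with the following properties.

1. It has asymptotically exact level under short and long memory, including open-ended monitoring (Theorems 3.2 and 4.1). Under short memory it is asymptotically equivalent to the unfiltered monitor.
2. It detects changes at the rate $m^{-1/2}$ in every direction outside $V$, with the delay bound of BHT (Theorem 3.3). This can apply even to a pure level shift (Example 3.1).
3. Inside $V$ it attains a rate that depends on the direction. In Gaussian-driven models no procedure achieves a better exponent, even if it knows the pre-change law and the change time (Theorem 3.4).

Several ingredients have precedents. Ho and Hsing (1996) and Wu (2003) expand long-memory empirical processes into finitely many persistent terms, and Wu obtains a root-$m$ limit for the remainder. Proposition 3.1 is a Hilbert-space version of their expansion. The terms subtracted there are unobservable. In parametric goodness-of-fit testing, estimated parameters can cancel the leading terms (Beran and Ghosh, 1991; Koul and Surgailis, 2010), and particular features of long-memory volatility models have short memory (Betken and Kulik, 2019). Persistent subspaces are estimated in fractional cointegration (Chen and Hurvich, 2006; Li, Robinson and Shang, 2020; Seo and Shang, 2024). The use of lagged covariances to find a dynamic subspace follows Bathia, Yao and Ziegelmann (2010).

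Consistent estimation of $V$ is not enough here. A direction with memory $d$ must be removed to accuracy $o(m^{-d})$. This must hold for all the unknown exponents at once, and also when the short- and long-memory parts share innovations. Theorem 3.1 provides this accuracy and is the main new step.

Section 2 defines the monitor and the model. Section 3 gives the asymptotic theory, Section 4 the calibration, and Section 5 the limitations. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|_p$ for the $L^p$ norm of a random element, $\|\cdot\|_{\rm tr}$ for the trace norm, and $(x\otimes y)z=\langle y,z\rangle x$. Unmarked norms of operators are operator norms. The symbols $\lesssim$ and $\asymp$ hide constants independent of the sample size. The constant $c>0$ may decrease from line to line.

## 2 Setting and monitoring statistics

Let $X_1,X_2,\ldots$ take values in a separable metric space. As in Chu, Stinchcombe and White (1996), the first $m$ observations form a stable historical sample with marginal law $F$. Monitoring lasts for $M_m=\lfloor Tm\rfloor$ steps, where $T\in(0,\infty]$. Under $H_0$ the whole sequence is stationary. Under $H_A$ the marginal law becomes $F_*$ after time $n_*=m+k_*$.

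Fix a kernel $h(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ is a measurable map into a separable Hilbert space $\mathcal H$. Semimetrics of negative type are included through their induced kernels (Sejdinovic et al., 2013). Put $\mu=\int\varphi\,dF$ and $Y_t=\varphi(X_t)-\mu$.

The filter based on $X_1,\ldots,X_n$ uses $q+1$ blocks of length $b$, where
$$q=q_n=\big\lceil e^{\sqrt{\log n}}\big\rceil,\qquad b=\lfloor n/(q+1)\rfloor .$$
Thus $q_n$ grows faster than every power of $\log n$ and more slowly than every power of $n$. For $0\le j\le q$, let
$$Z_j=b^{-1/2}\sum_{t=jb+1}^{(j+1)b}\varphi(X_t),\qquad \widetilde Z_j=Z_j-\frac1q\sum_{i=0}^{q-1}Z_i .$$
A tilde always denotes this centering. Define
$$\widehat C_n=\frac1q\sum_{j=1}^q Z_j\otimes\widetilde Z_{j-1},\qquad \widehat\Sigma_n=\frac1q\sum_{j=0}^{q-1}\widetilde Z_j\otimes\widetilde Z_j,$$
$$Q_n=(I+\widehat C_n\widehat C_n^*)^{-1}+q^{-1}(I+\widehat\Sigma_n)^{-1}.\tag{2.1}$$
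The first term suppresses directions in which one block predicts the next. The second retains enough weight in those directions to detect changes there.

At time $k$ we compare the windows $(0,m+\ell_1]$ and $(m+\ell_2,m+k]$ for $(\ell_1,\ell_2)\in\mathcal S_k$. The set $\mathcal S_k$ is the classical, Page or full scheme:
$$\{(0,0)\},\qquad\{(0,\ell):0\le\ell<k\},\qquad\{(\ell,\ell):0\le \ell<k\}.$$
For $\theta=(k,\ell_1,\ell_2)$ and a sequence $x=(x_t)$, put
$$\mathcal C_\theta(x)=\sum_{t=m+\ell_2+1}^{m+k}x_t-\frac{k-\ell_2}{m+\ell_1}\sum_{t=1}^{m+\ell_1}x_t .$$
Constants cancel, so $\mathcal C_\theta(Y)$ is observable. We use the weight of BHT: for a fixed $0<\beta<1$,
$$g(t,u,v)=(1+t)^{1-\beta}(t-v)^\beta\Big(1+\frac{t-v}{1+u}\Big)\log^{2-\beta}(e+t).$$
Let $n(\ell)$ be the largest number $2^im$, with integer $i\ge0$, that does not exceed $m+\ell$. The detector and stopping time are
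$$\mathcal D_m(k)=\max_{(\ell_1,\ell_2)\in\mathcal S_k}\frac{\langle\mathcal C_\theta(Y),Q_{n(\ell_1)}\mathcal C_\theta(Y)\rangle}{m\,g(\theta/m)},\qquad \tau_m=\inf\{1\le k\le M_m:\mathcal D_m(k)>c_m\},\tag{2.2}$$
where $c_m$ is a critical value and $\inf\varnothing=\infty$. The filter is thus refitted whenever the reference window doubles. With $Q_n=I$, (2.2) is the $V$-statistic form of the BHT detector.

### 2.1 Assumptions

**Assumption 2.1.** The pre-change process is a measurable causal function $X_t=f(\varepsilon_t,\varepsilon_{t-1},\ldots)$ of i.i.d. innovations, with filtration $\mathcal F_t$. There are $\kappa\ge0$ latent processes
$$\xi_{i,t}=\sum_{j\ge0}a_{i,j}\zeta_{i,t-j},\qquad j^{1-d_i}a_{i,j}\to a_i\ne0,\qquad 0<d_i<\tfrac12 .$$
The vector $\zeta_t=\zeta(\varepsilon_t)\in\mathbb R^\kappa$ has independent coordinates with mean zero, variance one and all moments finite. For every nonzero multi-index $\nu\in\mathbb N_0^\kappa$,
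$$d_\nu:=\tfrac12-\sum_i\nu_i\big(\tfrac12-d_i\big)\neq0.\tag{2.3}$$

Condition (2.3) excludes a Lebesgue-null set of exponents, at which logarithmic factors appear. The set $\mathcal N=\{\nu\ne0:d_\nu>0\}$ is finite. Fix an integer $K\ge1$ with $K(1-2d_i)>1$ for all $i$. Then $|\nu|<K$ on $\mathcal N$. Let $W_k=\mathsf E[\xi_k\mid\mathcal F_0]$.

**Assumption 2.2.** For some $p>\max\{4,2/(1-\beta)\}$ we have $\|Y_0\|_p<\infty$. For all large $k$ there are $C^K$ maps $\psi_k:\mathbb R^\kappa\to\mathcal H$ such that
$$\big\|\mathsf E[Y_k\mid\mathcal F_0]-\psi_k(W_k)\big\|_p\lesssim k^{-1/2-c}.$$
Their derivatives of orders $0,\ldots,K$ are bounded in norm by a fixed polynomial in $|z|$.

In words, distant forecasts depend on the past mainly through a forecast of the latent state. The monitor uses none of $\kappa$, $d_i$, $f$ or $\psi_k$. The following examples are verified in Appendix A.

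**Example 2.1 (short memory).** Suppose $h$ is one of the positive definite or negative-type kernels in Examples 2.1–2.2 of BHT, and their approximability condition holds. Then our assumptions hold with $\kappa=0$.

**Example 2.2 (long memory with an arbitrary link).** Let $h$ be bounded and let $\xi$ be as in Assumption 2.1. Suppose each $\zeta_{i,t}$ has a density of bounded variation, and
$$X_t=f(\xi_t,\ldots,\xi_{t-l},\ \varepsilon_t,\ldots,\varepsilon_{t-l},\ \omega_t)$$
with $f$ measurable. If $l\ge1$, assume $|a_{i,j}-a_{i,j-1}|\lesssim j^{d_i-2}$, as holds for fractional ARIMA processes. The optional argument $\omega_t$ is a causal function of a component of the innovations that is independent of $\zeta_t$. We require that resampling the innovations of $\omega_k$ dated $0$ or earlier changes $\varphi(X_k)$ by $O(k^{-1/2-c})$ in $L^p$.

Then Assumption 2.2 holds, with no continuity of $f$ or $h$. This covers long-memory stochastic volatility with leverage, curves and networks driven by persistent factors, and their lag embeddings.

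## 3 Asymptotic theory

Let $e_r$ be the $r$th elementary symmetric polynomial, and define the Volterra processes
$$U_{\nu,t}=\prod_{i=1}^\kappa e_{\nu_i}\big((a_{i,j}\zeta_{i,t-j})_{j\ge0}\big).$$

**Proposition 3.1.** *Under Assumptions 2.1–2.2, the limits $v_\nu=\lim_k\partial^\nu\psi_k(0)$ exist for $\nu\in\mathcal N$, and*
$$Y_t=S_t+\sum_{\nu\in\mathcal N}U_{\nu,t}v_\nu,\qquad \|\mathsf E[S_k\mid\mathcal F_0]\|_p\lesssim k^{-1/2-c}.\tag{3.1}$$
*With $V=\operatorname{span}\{v_\nu:\nu\in\mathcal N\}$, we have $\operatorname{Var}\sum_{t\le n}\langle u,Y_t\rangle=O(n)$ if and only if $u\perp V$.*

The last statement shows that $V$ depends only on the kernel and the law of the observed process. The vectors $v_\nu$ may vanish or be linearly dependent. Let $P$ be the orthogonal projection onto $V^\perp$, and measure the error of the filter by
$$\delta_n=\|Q_n^{1/2}-P\|+\sum_{\nu\in\mathcal N}n^{d_\nu}\|Q_n^{1/2}v_\nu\|.$$

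**Theorem 3.1.** *Under $H_0$ and Assumptions 2.1–2.2, there is $c>0$ such that $\mathsf P(\delta_n>q_n^{-c})\lesssim q_n^{-c}$. Consequently $\sup_{i\ge0}\delta_{2^im}\to0$ in probability as $m\to\infty$.*

The lag in $\widehat C_n$ is what permits shared innovations. A block sum of $S$ can be strongly correlated with the persistent part of the same block, but it is almost unpredictable from the preceding block.

Let $\Omega$ be the long-run covariance operator of $PY_t$, which exists and has finite trace by Lemma B.2. Let $G$ be an $\mathcal H$-valued Brownian motion with covariance $\Omega$. Let $\Theta$ consist of the real triples $(t,u,v)$ with $0\le u\le v<t\le T$ that satisfy $u=v=0$, $u=0$ or $u=v$, according to the scheme. Define
$$\mathcal M(G)=\sup_{(t,u,v)\in\Theta}\frac{\big\|G(1+t)-G(1+v)-\frac{t-v}{1+u}G(1+u)\big\|}{g(t,u,v)^{1/2}}.$$

**Theorem 3.2.** *Let $\mathcal D_m^P$ be the detector (2.2) with $P$ in place of every $Q_n$. Under $H_0$ and Assumptions 2.1–2.2, for each scheme and each $T\in(0,\infty]$,*
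$$\sup_{k\ge1}\big|\mathcal D_m(k)^{1/2}-\mathcal D_m^P(k)^{1/2}\big|\xrightarrow{\mathsf P}0,\qquad \sup_{k\le M_m}\mathcal D_m(k)\xrightarrow{d}\mathcal M(G)^2.$$

The monitor therefore behaves as if $V$ were known. Neither fractional Brownian motion nor any other Hermite process survives in the limit.

### 3.1 Consistency and delay bounds

Both $k_*$ and $F_*$ may depend on $m$. Put $\Delta_m=\int\varphi\,dF_*-\mu$, so that $\|\Delta_m\|$ is the maximum mean discrepancy. Consider delays $w=w_m\to\infty$ with $w\le n_*$ and $k_*+w\le M_m$.

**Assumption 3.1.** The observations up to $n_*$ come from a process satisfying Assumptions 2.1–2.2. Further, $\Delta_m/\|\Delta_m\|\to\Delta$ in $\mathcal H$, and
$$\frac1w\sum_{t=n_*+1}^{n_*+w}Y_t=\Delta_m+\sum_{\nu\in\mathcal N}O_{\mathsf P}(w^{d_\nu-1/2})\,v_\nu+O_{\mathsf P}(w^{-1/2})+o_{\mathsf P}(\|\Delta_m\|).\tag{3.2}$$

The two middle terms describe the fluctuations already present under $H_0$. Condition (3.2) allows any further fluctuation that is small relative to the change. By the ergodic theorem it holds for every fixed stationary ergodic post-change process with integrable $\varphi(X_t)$ and $\Delta_m\ne0$.

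Define the *memory of the direction* $\Delta$ by
$$d(\Delta)=\min\big\{d\ge0:\ \Delta\notin\operatorname{span}\{v_\nu:d_\nu>d\}\big\}.$$
It equals zero exactly when $\Delta\notin V$.

**Theorem 3.3.** *Use the full scheme with $c_m=O_{\mathsf P}(1)$, suppose Assumption 3.1 holds, and put*
$$\rho_m=n_*\|\Delta_m\|^2(w/n_*)^{2-\beta}\log^{\beta-2}(e+n_*/m).$$
*Then $\mathsf P(\tau_m\le k_*+w)\to1$ in each of the following cases:*

*(i) $\Delta\notin V$ and $\rho_m\to\infty$;*

*(ii) $\rho_m/\big(q_{n_*}n_*^{2d(\Delta)}\big)\to\infty$.*

**Corollary 3.1.** *In the setting of Theorem 3.3, the following hold.*

*(i) Let $k_*=O(m)$ and $w\asymp m$. The change is detected with probability tending to one if $\Delta\notin V$ and $\sqrt m\|\Delta_m\|\to\infty$. The same is true if $\|\Delta_m\|\ge m^{d(\Delta)-1/2+\epsilon}$ for some $\epsilon>0$.*

*(ii) Let $T=\infty$ and let the post-change process be fixed, stationary and ergodic. If $\Delta\notin V$, then*
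$$(\tau_m-k_*)_+=O_{\mathsf P}\Big(n_*^{\frac{1-\beta}{2-\beta}}\log(e+n_*/m)\Big).$$
*If $\Delta\in V$, the delay is $O_{\mathsf P}\big(n_*^{(1-\beta+2d(\Delta))/(2-\beta)+\epsilon}\big)$ for every $\epsilon>0$.*

The first bound in (ii) matches the bound of BHT for weakly dependent data. With a characteristic kernel, the monitor remains consistent against every fixed ergodic alternative that changes the marginal law.

**Example 3.1 (a level shift).** Let $X_t=e^{\xi_t}$, where $\xi$ is a Gaussian ARIMA$(0,d,0)$ process of unit variance satisfying (2.3), and use a Gaussian kernel. After time $n_*=O(m)$, add $\vartheta_m\downarrow0$ to each observation. Appendix A shows that Assumption 3.1 holds with $\Delta\notin V$. Hence the open-ended monitor detects the shift whenever $\sqrt m\,\vartheta_m\to\infty$, although the sample mean has standard deviation of order $m^{d-1/2}$.

### 3.2 A lower bound

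The rate $m^{-1/2}$ cannot be improved in general, even for independent data. The slower rates inside $V$ are also unavoidable.

**Theorem 3.4.** *Let $h$ be bounded and $X_t=f(\xi_t,\omega_t)$, where $\omega$ is i.i.d. and independent of $\xi$. Suppose Assumption 2.1 holds with Gaussian $\zeta$, and each $\xi_i$ has unit variance and spectral density at least $c|\lambda|^{-2d_i}$. Let $T<\infty$ and $k_*<M_m$. For every unit vector $\Delta\in V$ and every $\epsilon\in(0,1)$, there are $c_1>0$ and alternatives $\mathsf P_m^*$ satisfying Assumption 3.1 such that*
$$\Delta_m=c_1m^{d(\Delta)-1/2}(\Delta+o(1))$$
*and every monitoring rule satisfies $\mathsf P_m^*(\text{alarm})\le\mathsf P_{H_0}(\text{alarm})+\epsilon$.*

In these models, Corollary 3.1 and Theorem 3.4 identify $d(\Delta)-1/2$ as the minimax detection exponent in each direction of $V$, over the alternatives of Assumption 3.1.

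## 4 Implementation and calibration

All quantities are computed from kernel evaluations. Let $\mathbf Z:\mathbb R^{q+1}\to\mathcal H$ have columns $Z_j$, so that $\mathbf H=\mathbf Z^*\mathbf Z$ consists of normalized block sums of the Gram matrix. Both $\widehat C_n\widehat C_n^*$ and $\widehat\Sigma_n$ have the form $\mathbf ZR\mathbf Z^*$, with $R$ positive semidefinite and computable from $\mathbf H$. The identity
$$(I+\mathbf ZR\mathbf Z^*)^{-1}=I-\mathbf ZR(I+\mathbf HR)^{-1}\mathbf Z^*$$
then reduces (2.1) to two matrix inversions of order $q+1$.

For calibration, put $\widehat\Omega_m=Q_m^{1/2}\widehat\Sigma_mQ_m^{1/2}$. Its nonzero eigenvalues are those of the matrix $\big(q^{-1}\langle\widetilde Z_i,Q_m\widetilde Z_j\rangle\big)_{0\le i,j<q}$. Given the historical sample, let $\widehat G$ have independent Brownian coordinates with these variances. Let $\widehat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\mathcal M(\widehat G)^2$, where $0<\alpha<1$.

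**Theorem 4.1.** *Under Assumptions 2.1–2.2, $\|\widehat\Omega_m-\Omega\|_{\rm tr}\to0$ in probability and $\widehat c_\alpha=O_{\mathsf P}(1)$. If $\Omega\ne0$ and $c_m=\widehat c_\alpha$, then under $H_0$, for each scheme and each $T\in(0,\infty]$,*
$$\mathsf P(\tau_m<\infty)\to\alpha.$$

Since $\widehat c_\alpha$ uses only historical data, Theorem 3.3 applies to it. All eigenvalues are retained, so the separation and truncation conditions used by BHT are not needed.

## 5 Conclusion

When long memory comes from finitely many latent sources, it obstructs the detection of distributional changes in only finitely many directions. These directions can be learned accurately enough to restore Brownian asymptotics and parametric sensitivity in all others.

The results do not cover the exponents excluded by (2.3), infinitely many latent sources, or indefinite kernels. They are pointwise in the pre-change process. The error bound in Theorem 3.1 decays slowly, especially when some $d_i$ is near $1/2$, and finite-sample performance has not been studied here.

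## Appendix A. Verification of the examples

**Example 2.1.** Let $X_k^{(k)}$ be $X_k$ with the innovations dated $0$ or earlier resampled. Then
$$\|\mathsf E[Y_k\mid\mathcal F_0]\|_p\le\|\varphi(X_k)-\varphi(X_k^{(k)})\|_p.$$
The Hölder and approximability conditions of BHT make the right side summable in $k$. The left side is nonincreasing, so it is $O(1/k)$. Take $\psi_k=0$.

**Example 2.2.** At the permitted cost, resample the innovations of $\omega_k$ dated $0$ or earlier. Put $\Xi_k=(\xi_k,\ldots,\xi_{k-l})$ and $\overline W_k=\mathsf E[\Xi_k\mid\mathcal F_0]$. For $k>l$ the conditional mean of $\varphi(X_k)$ is then $\Psi_k(\overline W_k)$, where
$$\Psi_k(z)=\mathsf E\,\varphi\big(f(z+\Xi_k-\overline W_k,\varepsilon_k,\ldots,\varepsilon_{k-l},\omega_k)\big).$$
For $l<j<k$, the variable $\zeta_{i,k-j}$ enters only through $\Xi_k$, with coefficient vector $(a_{i,j},\ldots,a_{i,j-l})$. Every tail of this sequence of vectors spans $\mathbb R^{l+1}$. Otherwise $a_{i,j}$ would eventually satisfy a linear recurrence, and a solution tending to zero would decay exponentially.

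For each $i$, choose $K+1$ disjoint bases among these vectors. For large $k$, this exhibits $\Psi_k$ as a uniformly bounded function convolved with $K+1$ fixed densities of bounded variation on $\mathbb R^{\kappa(l+1)}$. Placing each derivative on a different factor shows that its derivatives up to order $K$ are continuous and uniformly bounded.

Take $\psi_k(z)=\Psi_k(z,\ldots,z)-\mu$. The coefficient condition gives $\|\overline W_k-(W_k,\ldots,W_k)\|_p\lesssim\max_ik^{d_i-3/2}$, which proves Assumption 2.2.

If $X_t=f(\xi_t,\omega_t)$ is as in Theorem 3.4, then $\psi_k$ is a Gaussian convolution with covariance tending to $I$. Differentiating the density gives
$$v_\nu=\mathsf E[\varphi(X_0)\mathrm{He}_\nu(\xi_0)],\tag{A.1}$$
where $\mathrm{He}_\nu$ is the product of the monic Hermite polynomials of degrees $\nu_i$.

**Example 3.1.** The Gaussian feature map has bounded derivatives, so $\varphi(x+\vartheta)=\varphi(x)+\vartheta\varphi'(x)+O(\vartheta^2)$. Gaussian integration by parts gives
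$$\mathsf E\varphi'(X_0)=\mathsf E\big[\varphi(X_0)(1+\xi_0)e^{-\xi_0}\big].$$
The Gaussian kernel embeds finite signed measures injectively, because its Fourier transform is positive. Since $(1+z)e^{-z}$ is not a polynomial, (A.1) shows that $\mathsf E\varphi'(X_0)\notin V$. This vector is proportional to $\Delta$. Condition (3.2) follows from (3.1), the moment bounds of Appendix B, and the ergodic theorem for $\varphi'(X_t)$.

Also $\Omega\ne0$. Indeed, all correlations of $\xi$ are positive, so for nonzero $u\perp V$ the Hermite expansion bounds the long-run variance of $\langle u,Y_t\rangle$ below by its positive variance.

## Appendix B. Preliminary lemmas

For multilinear forms of fixed degree in the $\zeta_{i,t}$, every $L^s$ norm with $s<\infty$ is bounded by a constant times the $L^2$ norm. This follows from Burkholder's inequality by induction on the degree. Forms of different multidegree $\nu$ are orthogonal.

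Write $U_\nu^{(k)}=\mathsf E[U_{\nu,k}\mid\mathcal F_0]$, which retains the monomials with all lags at least $k$. Let $U_{\nu,t}^{[J]}$ retain those with all lags less than $J$.

**Lemma B.1.** *We have $\|U_\nu^{(k)}\|_2\asymp k^{d_\nu-1/2}$ for $\nu\ne0$. For $\nu\in\mathcal N$ there is $\sigma_\nu>0$ such that*
$$\Big\|\sum_{t\le n}U_{\nu,t}\Big\|_2\sim\sigma_\nu n^{1/2+d_\nu},\qquad \Big\|\sum_{t\le b}\big(U_{\nu,t}-U^{[rb]}_{\nu,t}\big)\Big\|_2\lesssim r^{-c}b^{1/2+d_\nu}\quad(r,b\ge1).$$

*Proof.* Counting terms with a repeated index gives, for $s\ge2$,
$$\Big|s!\,e_s(x)-\Big(\sum x_j\Big)^s\Big|\le\binom s2\Big(\sum x_j^2\Big)\Big(\sum|x_j|\Big)^{s-2}.\tag{B.1}$$
Apply this to $\|U^{(k)}_\nu\|_2^2=\prod_ie_{\nu_i}((a_{i,j}^2)_{j\ge k})$ to obtain the first claim.

The covariance of $U_\nu$ at lag $l$ is $\prod_ie_{\nu_i}((a_{i,j}a_{i,j+l})_j)$. Both $\sum_ja_{i,j}a_{i,j+l}$ and the sum of absolute values are asymptotic to a positive multiple of $l^{2d_i-1}$. The sum of squares is $O(l^{2d_i-2})$. By (B.1), the covariance is asymptotic to a positive multiple of $l^{2d_\nu-1}$, which gives the second claim.

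Finally, put $D_i=1-2d_i$ and $D_\nu=\sum_i\nu_iD_i=1-2d_\nu<1$. Every monomial of $U_\nu-U_\nu^{[rb]}$ has a lag of at least $rb$. The absolute covariance at lag $l$ is therefore at most a constant times
$$\sum_{i:\nu_i\ge1}(rb)^{-D_i}(1+l)^{-(D_\nu-D_i)}.$$
Summing over pairs of times in the block gives $O(r^{-\min_iD_i}b^{2-D_\nu})$. ∎

The next lemma is a martingale approximation in the manner of Maxwell and Woodroofe (2000).

**Lemma B.2.** *Let $S_t$ be a centered stationary causal sequence in $L^p(\mathcal H)$ satisfying the bound in (3.1). Put $s_j=b^{-1/2}\sum_{t=jb+1}^{(j+1)b}S_t$. Then:*

*(i) $\|\sum_{t\le n}S_t\|_p\lesssim\sqrt n$.*

*(ii) The normalized polygonal partial sums converge weakly, uniformly on compact intervals, to a Brownian motion with trace-class covariance $\Sigma_S=\lim n^{-1}\operatorname{Cov}(\sum_{t\le n}S_t)$.*

*(iii) As $b,q\to\infty$, $\|q^{-1}\sum_{j<q}s_j\otimes s_j-\Sigma_S\|_{\rm tr}\to0$ in probability.*

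*Proof.* Put $S_t^k=\mathsf E[S_t\mid\mathcal F_{t-k}]$. Along each residue class modulo $k$, the variables $S_t^k-S_t^{2k}$ are martingale differences. Burkholder's inequality, or the triangle inequality when $k>n$, bounds their sum over $t\le n$ in $L^p$ by a constant times $\sqrt{nk}\,k^{-1/2-c}$. Summing over $k,2k,4k,\ldots$ gives
$$\Big\|\sum_{t\le n}S_t^k\Big\|_p\lesssim k^{-c}\sqrt n .$$
Since $S_t-S_t^1$ is a martingale difference, (i) follows.

For fixed $k$, the partial sums of $S_t-S_t^k$ differ by an $L^2$-bounded term from those of the martingale differences $D_t=\sum_{j=0}^{k-1}(S_{t+j}^j-S_{t+j}^{j+1})$. Conditioning $D_t$ on $\varepsilon_t,\ldots,\varepsilon_{t-r}$ and applying a finite-rank projection preserves the martingale property. The result can be made arbitrarily close to $D_t$ in $L^2$. So for every $\epsilon>0$ there are stationary, finite-dimensional, finitely dependent martingale differences $D^\epsilon_t\in L^p$ with
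$$\limsup_n n^{-1/2}\Big\|\sum_{t\le n}(S_t-D_t^\epsilon)\Big\|_2\le\epsilon.$$

For $D^\epsilon$, the finite-dimensional distributions converge by the central limit theorem. Statement (iii) also holds, because its normalized block sums are eventually one-dependent with bounded fourth moments. The inequality
$$\|x\otimes x-y\otimes y\|_{\rm tr}\le\|x-y\|(\|x\|+\|y\|)\tag{B.2}$$
shows that the covariances of $D_0^\epsilon$ converge in trace norm as $\epsilon\to0$, and both conclusions pass to $S$. Tightness follows from (i), Kolmogorov's criterion and tightness of the marginals. ∎

**Lemma B.3.** *Let $x_t$ be stationary and Hilbert-valued, with $\|\sum_{t\le n}x_t\|_p\le\sigma n^{1/2+d}$ for all $n$ and some $0\le d<1/2$. For $0\le\ell_1\le\ell_2<k$, put*
$$\Lambda_\theta(x)=\frac{\|\mathcal C_\theta(x)\|^2}{(m+\ell_1)^{2d}\,m\,g(\theta/m)}.$$
*Then, for $T'\ge2$ and $0<\delta<1$,*
$$\mathsf E\sup_\theta\Lambda_\theta\lesssim\sigma^2,\qquad \mathsf E\sup_{k\ge T'm}\Lambda_\theta\lesssim\sigma^2(\log T')^{\beta-1},\qquad \mathsf E\sup_{k-\ell_2\le\delta m}\Lambda_\theta\lesssim\sigma^2\delta^c.$$
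*The constants depend only on $p$, $\beta$ and $d$.*

*Proof.* Choose $0<\epsilon<1-\beta-2/p$, put $\gamma=d+(\beta+\epsilon)/2$, and define
$$H_N=\max_{0\le s<t\le N}\frac{\|x_{s+1}+\cdots+x_t\|^2}{N^{1+2d}((t-s)/N)^{2\gamma}}.$$
Every interval is a disjoint union of dyadic intervals, with at most two of each length. The largest sum over dyadic intervals of length $2^j$ has $L^p$ norm at most $\sigma(N/2^j)^{1/p}2^{j(1/2+d)}$. Hence
$$\|H_N^{1/2}\|_p\le2\sigma\sum_{2^j\le N}(2^j/N)^{1/2+d-1/p-\gamma}\lesssim\sigma.$$

Write $N=m+k$, $n_1=m+\ell_1$ and $w=k-\ell_2$. Choose $1\le i\le J$ with $2^{J-1}m<N\le2^Jm$ and $2^{i-1}m\le n_1\le2^im$. Then
$$m\,g(\theta/m)\gtrsim N^{1-\beta}w^\beta(1+w/n_1)J^{2-\beta},$$
$$n_1^{-2d}\|\mathcal C_\theta(x)\|^2\lesssim H_{2^Jm}N^{1-\beta}w^\beta(w/n_1)^{2d}(w/N)^\epsilon+H_{2^im}\,w^2/n_1 .$$
Both $(w/n_1)^{2d}$ and $w/n_1$ are at most $1+w/n_1$, and $\epsilon<1-\beta$. Therefore
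$$\Lambda_\theta\lesssim(w/N)^\epsilon\sum_{j\ge1}\frac{H_{2^jm}}{\max(j,J)^{2-\beta}}.$$
The three bounds follow from $\sum_j\max(j,J)^{\beta-2}\lesssim J^{\beta-1}$. ∎

Apply the lemma with $d=0$ to the normalized increments of a Brownian motion $G'$ on the grid of mesh $1/m$, and let $m=2^j\to\infty$. Monotone convergence gives the same three bounds in continuous time. In particular,
$$\mathsf E\,\mathcal M(G')^2\lesssim\operatorname{tr}\operatorname{Cov}G'(1).\tag{B.3}$$

## Appendix C. Proofs for Section 3

### C.1 Proofs under the null hypothesis

**Proof of Proposition 3.1.** Fix $i$ and consider the power sums $\pi_r=\sum_{j\ge k}(a_{i,j}\zeta_{i,k-j})^r$. Then $\pi_1=W_{i,k}$. For $r\ge2$ and every finite $s$,
$$\mathsf E\pi_r\to0,\qquad\|\pi_r-\mathsf E\pi_r\|_s\lesssim\Big(\sum_{j\ge k}a_{i,j}^4\Big)^{1/2}\lesssim k^{-1/2-(1-2d_i)}.$$
By Newton's identities, $r!e_r-\pi_1^r$ is a polynomial in the power sums, each of whose monomials contains some $\pi_{r'}$ with $r'\ge2$. Replace those power sums by their means and multiply over $i$. For $|\nu|<K$ this gives, in every $L^s$,
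$$U^{(k)}_\nu=\frac{W_k^\nu}{\nu!}+\sum_{|\nu'|<|\nu|}o(1)W_k^{\nu'}+O(k^{-1/2-c}),$$
with deterministic $o(1)$ coefficients and $U_0^{(k)}=1$.

Invert this triangular system and insert it into the Taylor expansion of $\psi_k$ at zero. The Taylor remainder is $O(k^{-1/2-c})$ in $L^p$ by the choice of $K$. So are the terms with $d_\nu<0$, by Lemma B.1. In view of (2.3),
$$\mathsf E[Y_k\mid\mathcal F_0]=v_{0,k}+\sum_{\nu\in\mathcal N}U_\nu^{(k)}v_{\nu,k}+O(k^{-1/2-c})\quad\text{in }L^p,\tag{C.1}$$
where $v_{\nu,k}=\partial^\nu\psi_k(0)+o(1)$ is deterministic. Taking expectations shows that $v_{0,k}$ can be absorbed into the remainder.

For $k\le k'\le2k$, condition (C.1) on $\mathcal F_{k-k'}$ and compare it with (C.1) at $k'$, using stationarity. Orthogonality and Lemma B.1 give
$$\|v_{\nu,k}-v_{\nu,k'}\|\,k^{d_\nu-1/2}\lesssim k^{-1/2-c}.$$
Summing dyadically, $v_{\nu,k}$ has a limit $v_\nu$ with $\|v_{\nu,k}-v_\nu\|\lesssim k^{-d_\nu-c}$. Substitution in (C.1) proves (3.1). The variance statement follows from Lemmas B.1 and B.2(i), since different $U_\nu$ are orthogonal at all lags. ∎

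**Proof of Theorem 3.1.** Let $s_j$ be as in Lemma B.2. Define $\eta_j\in\mathbb R^{\mathcal N}$ and $B:\mathbb R^{\mathcal N}\to\mathcal H$ by
$$\eta_j=\Big(b^{-1/2-d_\nu}\sum_{t=jb+1}^{(j+1)b}U_{\nu,t}\Big)_{\nu},\qquad By=\sum_\nu b^{d_\nu}y_\nu v_\nu .$$
Then $Z_j=\sqrt b\,\mu+s_j+B\eta_j$. Since $\sum_{j<q}\widetilde Z_j=0$, the operator $C=\widehat C_n$ satisfies
$$C=BAB^*+R_1B^*+BR_2+R_3.\tag{C.2}$$
Here $A,R_1,R_2,R_3$ are the averages over $1\le j\le q$ of
$$\eta_j\otimes\widetilde\eta_{j-1},\qquad s_j\otimes\widetilde\eta_{j-1},\qquad\eta_j\otimes\widetilde s_{j-1},\qquad s_j\otimes\widetilde s_{j-1},$$
respectively. Put $A_0=q^{-1}\sum_{j<q}\widetilde\eta_j\otimes\widetilde\eta_j$. Fix $0<\epsilon<1/4$ with $\epsilon<1/2-d_i$ for all $i$.

*Step 1: a good event.* We claim that, with probability $1-O(q^{-c})$,
$$\begin{gathered}y\cdot Ay\ge c|y|^2,\qquad y\cdot A_0y\ge c|y|^2\quad\text{for all }y,\\ \|R_1\|+\|R_3\|\le q^{-1/2+\epsilon},\qquad q^{-1}\sum_{j=0}^q(\|s_j\|^2+|\eta_j|^2)\le q^\epsilon .\end{gathered}\tag{C.3}$$
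The variables $s_j,\eta_j$ are bounded in $L^4$. So the last bound follows from Markov's inequality. It implies $\|R_2\|\le q^\epsilon$.

By Lemma B.1 and orthogonality,
$$\mathsf E\,\eta_j\otimes\eta_j\to\operatorname{diag}(\sigma_\nu^2),\qquad \mathsf E\,\eta_j\otimes\eta_{j-1}\to\operatorname{diag}\big(\sigma_\nu^2(2^{2d_\nu}-1)\big).$$
Both limits are positive definite. Truncating lags at $rb$ changes $\eta_j$ by $O(r^{-c})$ in $L^4$ and makes these products $(r+1)$-dependent. Their averages are therefore within $O(r^{-c}+\sqrt{r/q})$ of their means in $L^2$. Take $r=\lceil\sqrt q\rceil$. Centering contributes $O(q^{-c})$, because the average of $q$ consecutive $\eta_j$ is $O(\max_\nu q^{d_\nu-1/2})$ in $L^4$. Chebyshev's inequality proves the first line of (C.3).

Next, (3.1) gives $\|\mathsf E[s_j\mid\mathcal F_{jb}]\|_4\lesssim b^{-c}=o(q^{-1/2})$. For $x=s$ or $x=\eta$, the variable $x_{j-1}$ is $\mathcal F_{jb}$-measurable. Hence
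$$(s_j-\mathsf E[s_j\mid\mathcal F_{jb}])\otimes x_{j-1}$$
are Hilbert–Schmidt martingale differences with bounded second moments. The centering terms are $O(q^{-1/2})$ in $L^2$, since $\|q^{-1}\sum_js_j\|_4\lesssim q^{-1/2}$. Thus $\mathsf E(\|R_1\|^2+\|R_3\|^2)\lesssim1/q$, which completes the claim.

The rest of the proof is deterministic. Assume (C.3) and let $n$ be large.

*Step 2: the filter removes $V$.* The map $u\mapsto(\langle u,v_\nu\rangle)_\nu$ is injective on the finite-dimensional space $V$, and $b^{d_\nu}/q\to\infty$. Therefore
$$\|(I-P)u\|\le q^{-1}|B^*u|\qquad(u\in\mathcal H).\tag{C.4}$$
Given $u$, put $y=B^*u$ and $u'=(I-P)u$. Then $B^*u'=y$, and (C.2) gives
$$\langle C^*u,u'\rangle=y\cdot Ay+\langle u,R_1y\rangle+y\cdot R_2u'+\langle u,R_3u'\rangle .$$
By (C.3) and (C.4),
$$c|y|^2\le q^{-1}\|C^*u\||y|+q^{-1/2+\epsilon}\|u\||y|+q^{\epsilon-1}|y|^2 .$$
Absorbing the last term yields the operator inequality $BB^*\lesssim q^{-1+2\epsilon}(I+CC^*)$. Also
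$$c|y|^2\le y\cdot A_0y=\frac1q\sum_{j<q}\langle u,\widetilde Z_j-\widetilde s_j\rangle^2\le2\langle u,\widehat\Sigma_nu\rangle+2q^\epsilon\|u\|^2,$$
so $BB^*\lesssim q^\epsilon(I+\widehat\Sigma_n)$. For positive invertible $R$, the inequality $BB^*\le\lambda R$ is equivalent to $\|B^*R^{-1}B\|\le\lambda$. Applying this to both terms of (2.1),
$$\|Q_n^{1/2}B\|\lesssim q^{-1/2+\epsilon},\qquad n^{d_\nu}\|Q_n^{1/2}v_\nu\|\lesssim q^{d_\nu-1/2+\epsilon}.\tag{C.5}$$
The exponents are negative by the choice of $\epsilon$.

*Step 3: the filter preserves $V^\perp$.* Define $L:\mathcal H\to V$ by $Lu=B(A^\top B^*u+R_1^*u)$. Suppose $Lu=0$, and put $y=B^*u$. Taking the inner product with $u$ gives $y\cdot Ay=-\langle u,R_1y\rangle$. Hence $|y|\lesssim q^{-1/2+\epsilon}\|u\|$. By (C.2) and (C.4),
$$\|(I-P)u\|\le q^{-1}\|u\|,\qquad\|C^*u\|=\|R_2^*y+R_3^*u\|\lesssim q^{-1/2+2\epsilon}\|u\|.\tag{C.6}$$
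The first inequality shows that $L$ is injective on $V$, so it maps $V$ onto $V$. Every $u_0\perp V$ is therefore $Pu$ for some $u\in\ker L$, and $\|u\|\le2\|u_0\|$.

Put $Q'=(I+CC^*)^{-1}$. We have $I-Q'=C(I+C^*C)^{-1}C^*$ and $\|C(I+C^*C)^{-1}\|\le1/2$. Thus
$$\|(I-Q')u_0\|\le\|u-u_0\|+\tfrac12\|C^*u\|\lesssim q^{-1/2+2\epsilon}\|u_0\|$$
by (C.6). Moreover, (C.4) and (C.5) give $\|Q'(I-P)\|\lesssim q^{-1}$, and $\|Q_n-Q'\|\le q^{-1}$. Consequently
$$\|Q_n^{1/2}-P\|\le\|Q_n-P\|^{1/2}\lesssim q^{-1/4+\epsilon}.$$
With (C.5), this proves the first assertion. The second follows from a union bound, since $\sum_{i\ge0}\exp(-c\sqrt{\log(2^im)})\to0$. ∎

**Proof of Theorem 3.2.** Write $n=n(\ell_1)$, so that $n\le m+\ell_1<2n$. Since $PY=PS$,
$$Q_n^{1/2}\mathcal C_\theta(Y)-\mathcal C_\theta(PY)=(Q_n^{1/2}-P)\mathcal C_\theta(S)+\sum_{\nu\in\mathcal N}\mathcal C_\theta(U_\nu)\,Q_n^{1/2}v_\nu .$$
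Apply Lemma B.3 to $S$ with $d=0$ and to $U_\nu$ with $d=d_\nu$. After division by $(m\,g(\theta/m))^{1/2}$, the right side is bounded, uniformly in $\theta$, by
$$2\sup_i\delta_{2^im}\Big(\sup_\theta\Lambda_\theta(S)^{1/2}+\sum_\nu\sup_\theta\Lambda_\theta(U_\nu)^{1/2}\Big)=o_{\mathsf P}(1).$$
This is the first assertion.

On the parameters with $t\le T'$ and $t-v\ge\delta$, the weight is continuous and bounded away from zero. Lemma B.2(ii), applied to $PS$, gives weak convergence of the correspondingly restricted maximum of $\mathcal D_m^P$. By Lemma B.3, the remaining parameters contribute negligibly as $T'\to\infty$ and $\delta\to0$, uniformly in $m$ and also in the limit. This proves the second assertion. ∎

### C.2 Proofs under the alternative

**Proof of Theorem 3.3.** Take $\theta=(k_*+w,k_*,k_*)$ and $n=n(k_*)$. The filter $Q_n$ uses only pre-change observations, so $\delta_n=o_{\mathsf P}(1)$. With $x=\mathcal C_\theta(Y)/w$, the definition of $g$ and the bound $w\le n_*$ give
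$$\mathcal D_m(k_*+w)\gtrsim\rho_m\,\langle x,Q_nx\rangle/\|\Delta_m\|^2.\tag{C.7}$$
By (3.1) and Lemmas B.1–B.2, the pre-change average is absorbed by the error terms of (3.2). So $x$ has the expansion (3.2) as well. Note that $\rho_m\le w\|\Delta_m\|^2$.

In case (i), $w^{-1/2}=o(\|\Delta_m\|)$ and $w^{d_\nu}\|Q_n^{1/2}v_\nu\|\le2\delta_n$. Therefore
$$Q_n^{1/2}x=\|\Delta_m\|(P\Delta+o_{\mathsf P}(1)).$$
Since $P\Delta\ne0$, (C.7) diverges in probability.

In case (ii), write $d=d(\Delta)$. Choose a unit vector $u$ orthogonal to all $v_\nu$ with $d_\nu>d$ and satisfying $\langle u,\Delta\rangle\ne0$. The hypothesis implies $w^{d-1/2}=o(\|\Delta_m\|)$, so $\langle u,x\rangle=\|\Delta_m\|(\langle u,\Delta\rangle+o_{\mathsf P}(1))$. Also $\mathsf E\langle u,\widehat\Sigma_nu\rangle\lesssim b^{2d}\le n_*^{2d}$. By the Cauchy–Schwarz inequality,
$$\langle x,Q_nx\rangle\ge q_n^{-1}\langle x,(I+\widehat\Sigma_n)^{-1}x\rangle\ge\frac{\langle u,x\rangle^2}{q_n(1+\langle u,\widehat\Sigma_nu\rangle)}.$$
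Again (C.7) diverges. Since $c_m=O_{\mathsf P}(1)$, the theorem follows. ∎

**Proof of Corollary 3.1.** In (i), $\rho_m\asymp m\|\Delta_m\|^2$ and $q_{n_*}=m^{o(1)}$. In (ii), we may take $\epsilon$ small, so that both rates are $o(n_*)$. Theorem 3.3 applies with $w$ equal to the stated rate times any sufficiently slowly diverging sequence. This is equivalent to the $O_{\mathsf P}$ bounds. ∎

**Proof of Theorem 3.4.** Let $J=(n_*,m+M_m]$ and $D_J(\lambda)=\sum_{t\in J}e^{\mathrm it\lambda}$. Let $f_i$ be the spectral density of $\xi_i$. Integrating $D_J/(2\pi f_i)$ against the random spectral measure of $\xi_i$ gives a real Gaussian variable. Its covariance with $\xi_{i,t}$ is $\mathbf 1_J(t)$, and its variance is
$$\frac1{4\pi^2}\int_{-\pi}^\pi\frac{|D_J|^2}{f_i}\,d\lambda\lesssim\int_0^\pi\min(m^2,\lambda^{-2})\lambda^{2d_i}\,d\lambda\lesssim m^{1-2d_i}.$$
Multiply it by $r_i=c_0m^{d_i-1/2}$, with $c_0$ small, and add independent Gaussian noise to make the variance one. We obtain a standard normal vector $N\in\mathbb R^\kappa$ with
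$$\operatorname{Cov}(N_i,\xi_{i',t})=\mathbf 1_{\{i=i'\}}\,r_i\mathbf 1_J(t).$$
Thus $N$ is independent of $X_1,\ldots,X_{n_*}$, and the law of $(N,X_t)$ is the same for all $t\in J$. For such $t$, Mehler's formula gives
$$\mathsf E[\mathrm{He}_\nu(N)\mid\xi_t]=r^\nu\mathrm{He}_\nu(\xi_t),\qquad r^\nu=c_0^{|\nu|}m^{d_\nu-1/2}.$$

Bounded functions are dense in Gaussian $L^2$, so their projections fill the finite-dimensional space of polynomials of degree less than $K$. For each $\nu\in\mathcal N$ we may therefore choose a bounded $\chi_\nu$ such that $\chi_\nu-\mathrm{He}_\nu$ is orthogonal to that space. Then $\mathsf E\chi_\nu(N)=0$, and (A.1) gives
$$\mathsf E[\varphi(X_t)\chi_\nu(N)]=r^\nu v_\nu+O(\max_ir_i^K)=r^\nu v_\nu+o(m^{-1/2}),\qquad t\in J.$$

Put $d=d(\Delta)>0$. By its definition, $\Delta=\sum_{d_\nu\ge d}x_\nu v_\nu$ for some coefficients $x_\nu$. Define $\mathsf P_m^*$ by the density $1+\chi(N)$ with respect to the null law, where
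$$\chi=c_1\sum_{d_\nu\ge d}x_\nu c_0^{-|\nu|}m^{d-d_\nu}\chi_\nu .$$
For small $c_1$ we have $|\chi|\le\epsilon$ for all $m$. This proves the bound on alarm probabilities.

Under $\mathsf P_m^*$ the pre-change segment keeps its null law. The post-change observations have a common marginal, with
$$\Delta_m=c_1m^{d-1/2}\sum_{d_\nu\ge d}x_\nu v_\nu+o(m^{-1/2}).$$
Since the density is at most two, the null $O_{\mathsf P}$ bounds for averages of $S$ and $U_\nu$ remain valid. Since $w\le Tm$, the vector $\Delta_m$ is itself of the form of the two middle terms in (3.2). Hence Assumption 3.1 holds. ∎

## Appendix D. Proof for Section 4

**Proof of Theorem 4.1.** Use the notation of the proof of Theorem 3.1 with $n=m$. We have
$$Q_m^{1/2}\widetilde Z_j-Ps_j=(Q_m^{1/2}-P)\widetilde s_j+P(\widetilde s_j-s_j)+Q_m^{1/2}B\widetilde\eta_j .$$
The average over $j<q$ of the squared norm of each term is $o_{\mathsf P}(1)$, by Theorem 3.1, Lemma B.2(i) and (C.5), respectively. Inequality (B.2) and Lemma B.2(iii), applied to $PS$, now give $\|\widehat\Omega_m-\Omega\|_{\rm tr}\to0$ in probability.

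Take a cylindrical Brownian motion $\mathbb W$ independent of the data, and realize $\widehat G=\widehat\Omega_m^{1/2}\mathbb W$ and $G=\Omega^{1/2}\mathbb W$. For positive trace-class operators, the inequality of Powers and Størmer (1970) states that $\|R^{1/2}-R'^{1/2}\|_{\rm HS}^2\le\|R-R'\|_{\rm tr}$. Since $\mathcal M$ is a seminorm, (B.3) yields
$$\mathsf E\big[(\mathcal M(\widehat G)-\mathcal M(G))^2\mid X_1,\ldots,X_m\big]\lesssim\|\widehat\Omega_m-\Omega\|_{\rm tr}\xrightarrow{\mathsf P}0 .$$
In particular, $\widehat c_\alpha=O_{\mathsf P}(1)$.

By the continuous-time bounds following Lemma B.3, the Gaussian field defining $\mathcal M(G)$ vanishes as $t\to\infty$ or $t-v\to0$. It is thus a centered Gaussian element of the separable Banach space $C_0(\Theta;\mathcal H)$, and it is nonzero when $\Omega\ne0$. The norm of such an element has a continuous distribution function (Tsirelson, 1975).

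Let $\Phi$ be the distribution function of $\mathcal M(G)^2$. By continuity, the conditional distribution function of $\mathcal M(\widehat G)^2$ converges to $\Phi$ uniformly, in probability. Hence $\Phi(\widehat c_\alpha)\to1-\alpha$ in probability. For small $\epsilon>0$, choose $c_\pm$ with $\Phi(c_\pm)=1-\alpha\pm\epsilon$. Then $c_-<\widehat c_\alpha<c_+$ with probability tending to one. By Theorem 3.2, every limit point of $\mathsf P(\tau_m<\infty)$ lies in $[\alpha-\epsilon,\alpha+\epsilon]$. Let $\epsilon\to0$. ∎
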